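\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\Vhat}{\widehat V}
\newcommand{\Qhat}{\widehat Q}
\newcommand{\that}{\widehat\theta}
\newcommand{\Regret}{\mathsf{Regret}}
\newcommand{\ALG}{\textsf{O-O UCRL-VTR}}

\title{A Short Proof of the Offline--Online Regret Bound\\ for Linear Mixture MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

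\begin{document}
\maketitle

\begin{abstract}
Zhang and Sinclair bound the regret of an optimistic algorithm for linear mixture Markov decision processes (MDPs) that uses offline data from a shifted environment. Their bound is the minimum of an offline--online term and an online-only term. We give a short, self-contained proof. Within the minimum, the offline--online term is equivalent to a bound that is linear in the number of episodes, and this bound follows from the size of one ellipsoid, with no optimism or potential argument. The proof keeps the original confidence radii and improves both terms by a factor $\sqrt H$, up to logarithms, where $H$ is the horizon. The original analysis takes the value estimates to lie in $[0,H]$. We enforce this by truncation and show that the bound is false without it.
\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent often starts with trajectories recorded in a system that resembles its own. These records can save exploration, but they can also mislead, since the two systems differ and the recorded actions may cover only part of the model. \citet{ZS} quantify this tradeoff for linear mixture MDPs. Their algorithm, \ALG, plans optimistically over the intersection of two confidence ellipsoids, one built from the online data and one from all the data pooled together. Their main result (Theorem~1 there) says that the regret never exceeds the online rate, and falls below it when coverage is good and the shift is small.

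Their proof carries out a full optimistic regret analysis for each ellipsoid. It uses a time-uniform self-normalized inequality, four lemmas and five auxiliary matrix facts, and it tracks how the pooled design matrix grows during the online phase. This leads to the following question:
\begin{center}
\emph{How much of the offline--online guarantee requires an analysis of learning over time?}
\end{center}

\subsection{Our Contributions}

\paragraph{A Single-Episode Proof of the Offline--Online Term.}
Only the online-only term requires such an analysis. The other term matters only when the offline design matrix already exceeds anything that the online episodes could add to it per dimension. It then suffices to bound the loss of one episode by the Euclidean distance from the true parameter to the farthest point of the pooled ellipsoid. This works whether or not the ellipsoid contains the true parameter.

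\paragraph{A Shorter Route to the Whole Theorem.}
Both terms follow from one moment identity for ridge regression (Lemma~\ref{lem:est}) and one deterministic inequality for planning (Lemma~\ref{lem:plan}). Each concerns a fixed episode. We therefore need no time-uniform concentration, no conditioning on an event that involves future episodes, and no martingale remainder in the regret. A determinant potential is used once, for the online design matrix. The only concentration result we quote is Hoeffding's lemma.

\paragraph{A Sharper Bound.}
The argument gives explicit constants and saves a factor $\sqrt H$ in both terms. For the online-only term, \citet{ZS} had left this saving to future work.

\paragraph{Paper Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:alg} recall the model and the algorithm, and Section~\ref{sec:main} states the theorem. Appendix~\ref{app:proof} contains the entire proof. Appendix~\ref{app:trunc}, which the proof does not use, shows that the value estimates cannot be left unbounded.

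\subsection{Related Literature}

The tools we use come from three lines of work.

\paragraph{Online RL.}
Value-targeted regression is due to \citet{Jia} and \citet{Ayoub}. The latter already state an $\tilde O(dH^{3/2}\sqrt K)$ bound for a purely online variant that plans with a single model, so this rate is not new in itself. Lemma~\ref{lem:est} is the method of mixtures \citep{dlP,APS}, applied at a fixed time. Our proof of the online-only term is a compressed form of the usual argument by optimism and log-determinants \citep{Dani,APS}, with the same episode-wise determinant inequality as in \citet{ZS}.

\paragraph{Offline RL.}
The loss of a greedy policy can be expressed through Bellman errors along that policy and along an optimal one; see \citet{Cai} and \citet[Lemma~3.1]{JYW}. Lemma~\ref{lem:plan} is a version of this decomposition that allows truncation.

\paragraph{Offline--Online RL.}
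\citet{CL} combine an online and a pooled confidence bound in multi-armed bandits. The closest precedent for our single-episode step is \citet{ZZX}, who add a Euclidean confidence ball to their pricing and linear bandit algorithms and sum its radius over time on a confidence event. We show that the ellipsoid already present in \ALG\ serves the same purpose, needs no confidence event, and recovers the full bound of \citet{ZS}. For linear bandits, \citet{Han} and \citet{Zhou} use potentials for the pooled matrix to obtain bounds that depend on its whole spectrum. We do not address such bounds.

\section{Preliminary}\label{sec:prelim}

\paragraph{Technical Notation.}
We write $\|x\|_M=\sqrt{x^\top Mx}$, $q^\pm=\max\{\pm q,0\}$ and $[q]_0^H=\min\{q^+,H\}$. The symbol $\preceq$ denotes the positive semidefinite order. As usual, maxima over actions are assumed to be attained.

\paragraph{Offline--Online MDP.}
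Two episodic MDPs share their states, actions and horizon $H$. The online one has initial state $s_1$ and known rewards $r(s,a)\in[0,1]$.

\begin{assumption}\label{ass:model}
The online and offline transition kernels are
\[
P(s'\mid s,a)=\langle\theta^*,\phi(s'\mid s,a)\rangle,\qquad
P^{\off}(s'\mid s,a)=\langle\theta^{\off,*},\phi(s'\mid s,a)\rangle .
\]
The feature map $\phi$ is known, takes values in $\R^d$, and satisfies $\sum_{s'}|\phi_j(s'\mid s,a)|\le1$ for all $s,a,j$. For known constants $B>0$ and $\Delta\ge0$, both parameters have Euclidean norm at most $B$, and $\|\theta^*-\theta^{\off,*}\|_2\le\Delta$.
\end{assumption}

For a function $V$ on states, let $\phi_V(s,a)=\sum_{s'}\phi(s'\mid s,a)V(s')$. The expected next value is then $PV=\langle\theta^*,\phi_V\rangle$. Throughout, $\lambda=H^2d$, so that
\begin{equation}\label{eq:feat}
\|\phi_V(s,a)\|_2^2\le\lambda\qquad\text{whenever }|V|\le H .
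\end{equation}

\paragraph{Offline Data and Behavior Policy.}
The data consist of $N\ge1$ trajectories drawn from $P^{\off}$ under arbitrary, possibly adaptive, behavior policies. (\citealp{ZS} write $M^{\off}$ for $N$.) Each offline transition is assigned an auxiliary function $\widetilde V$ with $|\widetilde V|\le H$. This function is non-anticipatory: it may depend on the history up to the current state and action, and on independent randomness.

\paragraph{Online Interaction and Regret.}
In episode $k=1,\dots,K$ the learner runs a policy $\pi_k$ from $s_1$. Let $Q^\pi_h$ and $V^\pi_h$ be the online value functions of a policy $\pi$, with $V^\pi_{H+1}=0$, and let $\pi^*$ be optimal. Then
\[
\Regret(K)=\sum_{k=1}^K\Ex[g_k],\qquad g_k=V_1^{\pi^*}(s_1)-V_1^{\pi_k}(s_1)\in[0,H].
\]

\section{Algorithm Design}\label{sec:alg}

We recall \ALG\ with the parameters of \citet[Theorem~1]{ZS}.

\paragraph{Estimation of $\theta^*$.}
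A transition $(s,a,s')$ and a function $V$ give the regression pair $x=\phi_V(s,a)$, $y=V(s')$. An offline transition uses its auxiliary function. The transition at stage $h$ of online episode $k$ uses the estimate $\Vhat_{k,h+1}$ defined below, and its regressor is denoted $x_{k,h}$. Let $G$ be the sum of $xx^\top$ over the offline pairs, and put
\[
M_k^{\on}=\lambda I+\sum_{j<k}\sum_{h=1}^Hx_{j,h}x_{j,h}^\top,\qquad
M_k^{\all}=M_k^{\on}+G,\qquad
\mu=\lambda_{\min}(\lambda I+G),\qquad
b=\frac{\Delta\,\lambda_{\max}(G)}{\sqrt\mu}.
\]
For $\circ\in\{\on,\all\}$, let $\that_k^\circ=(M_k^\circ)^{-1}\sum xy$, summed over the pairs that enter $M_k^\circ$, and let $D_k^\circ=\det(M_k^\circ/\lambda)^{1/2}$. The two ellipsoids are
\begin{align*}
\C_k&=\{\theta:\|\theta-\that_k^{\on}\|_{M_k^{\on}}\le\beta_k\},&
\beta_k&=H\sqrt{2\log(2KD_k^{\on})}+\sqrt\lambda B,\\
\B_k&=\{\theta:\|\theta-\that_k^{\all}\|_{M_k^{\all}}\le\gamma_k\},&
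\gamma_k&=H\sqrt{2\log(2KD_k^{\all})}+\sqrt\lambda B+b .
\end{align*}

\paragraph{Optimistic Planning.}
Let $\Theta_k=\B_k\cap\C_k$, or $\Theta_k=\B_k$ if the intersection is empty. Starting from $\Vhat_{k,H+1}=0$, compute
\begin{equation}\label{eq:plan}
\Qhat_{k,h}(s,a)=r(s,a)+\max_{\theta\in\Theta_k}\langle\theta,\phi_{\Vhat_{k,h+1}}(s,a)\rangle,\qquad
\Vhat_{k,h}(s)=\Bigl[\max_a\Qhat_{k,h}(s,a)\Bigr]_0^H .
\end{equation}
The action $\pi_{k,h}(s)$ maximizes $\Qhat_{k,h}(s,\cdot)$.

\begin{remark}\label{rem:conv}
We have made two points explicit. First, the proof in \citet{ZS} uses $0\le\Vhat_{k,h}\le H$, but the printed recursion omits the truncation. Our recursion agrees with theirs on every sample path where that inequality holds, and without truncation the theorem is false (Proposition~\ref{prop:trunc}). Second, their algorithm is undefined when $\B_k\cap\C_k$ is empty. Planning over some other compact set in that case would leave \eqref{eq:B} below unchanged and add at most $H$ to \eqref{eq:A}, by Lemma~\ref{lem:est}(i).
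\end{remark}

\section{Regret Upper Bound}\label{sec:main}

The bound depends on the offline data through one number.

\begin{definition}[\citealp{ZS}]\label{def:tau}
The effective coverage is
\[
\tau=\sup\Bigl\{z\ge0:\ \Pr(\mu\ge zN)\ge1-\frac1{2KN}\Bigr\}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $\iota=\log\bigl(4K^2(1+HK+HN)\bigr)$. Under Assumption~\ref{ass:model}, the algorithm of Section~\ref{sec:alg} satisfies both
\begin{align}
\Regret(K)&\le\frac{5(B+\sqrt\iota)H^3dK}{\sqrt{\tau N}}+\frac{4H^5d^{3/2}\Delta K}{\tau},\tag{A}\label{eq:A}\\
\Regret(K)&\le8(B+\sqrt\iota)H^{3/2}d\sqrt{K\iota}.\tag{B}\label{eq:B}
\end{align}
Consequently, with $c=(1+1/B)\,\iota/\sqrt H$,
\begin{equation}\label{eq:main}
\Regret(K)\le12c\,\min\left\{\left[BH^2d\sqrt K+H^4d^{3/2}\Delta\sqrt{\frac{KN}{\tau}}\right]\sqrt{\log\Bigl(1+\frac{H^3K}{\tau N}\Bigr)},\ BH^2d\sqrt K\right\}.
\end{equation}
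\end{theorem}

The minimum in \eqref{eq:main} is exactly the one in Theorem~1 of \citet{ZS}. As there, $B$ is a fixed constant; their explicit bound also carries a factor of order $1+1/B$. Since $\iota/\sqrt H\le1+\log(4K^2(1+K+N))$, the factor $c$ is at most logarithmic in $K$ and $N$. Thus \eqref{eq:main} implies their theorem.

\paragraph{Why a Linear Bound Suffices.}
Let $u=H^3K/(\tau N)$. If $u\ge1$, the first entry of the minimum is at least a constant times the second, so it adds nothing. If $u<1$, then $\log(1+u)$ is within a factor of two of $u$, and the first entry is linear in $K$ up to a constant. A bound linear in $K$ asks only for the same guarantee in every episode, which is how we prove \eqref{eq:A}. The details are in Appendix~\ref{app:proof}.

\section{Conclusions}

The two terms in the regret of \ALG\ have separate causes. Exploration gives the online-only term, and the accuracy that the offline data supply from the first episode gives the other. Treating them separately shortens the proof and sharpens the bound. This separation relies on measuring coverage by the smallest eigenvalue. If the data cover only some directions, one would again need to follow the growth of the pooled matrix to see a gain.

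\appendix

\section{Proofs}\label{app:proof}

Put $R=H\sqrt d\,(B+\sqrt\iota)$, and note that $R\ge H$ because $\iota>1$. By \eqref{eq:feat}, every regressor satisfies $xx^\top\preceq\lambda I$. Hence $G\preceq\lambda HN\,I$ and $M_k^\circ\preceq\lambda(1+HK+HN)I$ for $k\le K+1$, which gives
\begin{equation}\label{eq:crude}
2\log(2KD_k^\circ)\le d\iota,\qquad\beta_k\le R,\qquad\gamma_k\le R+b .
\end{equation}

The first lemma bounds the estimation error by the algorithm's own radius, with $2K$ replaced by a random variable of mean at most one.

\begin{lemma}\label{lem:est}
For each $k\le K$:
\begin{enumerate}
\item[(i)] $\Pr(\theta^*\notin\B_k\cap\C_k)\le1/K$;
\item[(ii)] $\|\that_k^{\all}-\theta^*\|_{M_k^{\all}}\le\zeta_k+b$ for a random variable $\zeta_k\ge0$ with $\Ex[\zeta_k]\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $M=M_k^{\all}$ and $D=D_k^{\all}$. List the pairs $(x_t,y_t)$ that enter $M$ in chronological order. Let $\eta_t$ be $y_t$ minus its conditional mean just before the transition. That mean is $\langle\theta^{\off,*},x_t\rangle$ offline and $\langle\theta^*,x_t\rangle$ online. With $S=\sum_t\eta_tx_t$,
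\begin{equation}\label{eq:normal}
M(\that_k^{\all}-\theta^*)=S-\lambda\theta^*+G(\theta^{\off,*}-\theta^*).
\end{equation}
Hoeffding's lemma states that $\Ex\,e^{\alpha(Y-\Ex Y)/H}\le e^{\alpha^2/2}$ for $|Y|\le H$ and $\alpha\in\R$. Applying it conditionally to one transition at a time gives
\[
\Ex\exp\Bigl(\langle w,S\rangle/H-\tfrac12\sum\nolimits_t\langle w,x_t\rangle^2\Bigr)\le1\qquad\text{for every }w\in\R^d .
\]
Integrate over $w\sim\mathcal N(0,\lambda^{-1}I)$ and complete the square. This yields $\Ex[Z]\le1$ for
\[
Z=D^{-1}\exp\bigl(\|S\|_{M^{-1}}^2/(2H^2)\bigr).
\]
Now take $M^{-1}$-norms in \eqref{eq:normal}. Since $M\succeq\mu I\succeq\lambda I$,
\[
\|\that_k^{\all}-\theta^*\|_M\le\zeta_k+b,\qquad\text{where }\ \zeta_k=H\sqrt{2\log(ZD)}+\sqrt\lambda B .
\]
We have $ZD\ge1$, and $\Ex[ZD]\le e^{d\iota/2}$ by \eqref{eq:crude}, so Jensen's inequality gives (ii). Moreover, $\theta^*\in\B_k$ unless $Z>2K$, which has probability at most $1/(2K)$ by Markov's inequality. The same computation with only the online pairs gives $\Pr(\theta^*\notin\C_k)\le1/(2K)$, and (i) follows.
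\end{proof}

The second lemma converts parameter error into lost reward. Define
\[
e_{k,h}(s,a)=\max_{\theta\in\Theta_k}\langle\theta-\theta^*,\phi_{\Vhat_{k,h+1}}(s,a)\rangle .
\]
Let $\Ex_\pi$ average over a fresh trajectory of $\pi$ in the online MDP, with these functions held fixed.

\begin{lemma}\label{lem:plan}
On every sample path,
\[
g_k\le\Ex_{\pi_k}\sum_{h=1}^He_{k,h}^+(s_h,a_h)+\Ex_{\pi^*}\sum_{h=1}^He_{k,h}^-(s_h,a_h).
\]
\end{lemma}

\begin{proof}
Let $f_h^\pi=\Vhat_{k,h}-V_h^\pi$, so that $\Qhat_{k,h}-Q_h^\pi=e_{k,h}+Pf_{h+1}^\pi$. Take either $\pi=\pi_k$ with the sign $+$, or $\pi=\pi^*$ with the sign $-$. For $a=\pi_h(s)$,
\[
(f_h^\pi)^\pm(s)\le\Bigl(\max_{a'}\Qhat_{k,h}(s,a')-V_h^\pi(s)\Bigr)^\pm
\le(\Qhat_{k,h}-Q_h^\pi)^\pm(s,a)
\le e_{k,h}^\pm(s,a)+P\bigl[(f_{h+1}^\pi)^\pm\bigr](s,a).
\]
The first step holds because truncation moves a number toward $V_h^\pi(s)\in[0,H]$. The second is an equality for $\pi_k$; for $\pi^*$ it holds because lowering a number cannot decrease its negative part. The third is subadditivity and convexity of $q\mapsto q^\pm$. Iterate up to $f_{H+1}^\pi=0$, and use $g_k=f_1^{\pi_k}(s_1)-f_1^{\pi^*}(s_1)$.
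\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: Bound \eqref{eq:A}.}
Every $\theta\in\Theta_k$ lies in $\B_k$. By Lemma~\ref{lem:est}(ii) and \eqref{eq:crude},
\[
\sqrt\mu\,\|\theta-\theta^*\|_2\le\|\theta-\theta^*\|_{M_k^{\all}}\le R+\zeta_k+2b .
\]
Thus \eqref{eq:feat} and Lemma~\ref{lem:plan} give $g_k\le2H\sqrt{\lambda/\mu}\,(R+\zeta_k+2b)$ on every sample path.

The supremum in Definition~\ref{def:tau} is attained, since $z\mapsto\Pr(\mu\ge zN)$ is left-continuous. So the event $\mu<\tau N$ has probability at most $1/(2KN)$, and there we use $g_k\le H$. On its complement, $b/\sqrt\mu\le\lambda H\Delta/\tau$. Taking expectations and summing over $k$,
\[
\Regret(K)\le4\,\frac{KH\sqrt\lambda\,R}{\sqrt{\tau N}}+4\,\frac{KH^2\lambda^{3/2}\Delta}{\tau}+\frac H{2N}.
\]
Since $\lambda\le\mu\le2\lambda HN$ always, $\tau N$ lies in the same range. The first fraction is therefore at least $H/\sqrt{2N}$ and absorbs the last term. This proves \eqref{eq:A}.

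\medskip\noindent
\emph{Step 2: Bound \eqref{eq:B}.}
The claim is $\Regret(K)\le8R\sqrt{HKd\iota}$. We may assume $K\ge Hd\iota$, since otherwise it follows from $\Regret(K)\le HK$. If $\theta^*\in\B_k\cap\C_k$, then $\theta^*\in\Theta_k\subseteq\C_k$, so
\[
0\le e_{k,h}(s,a)\le2R\,\|\phi_{\Vhat_{k,h+1}}(s,a)\|_{(M_k^{\on})^{-1}} .
\]
Given the past, episode $k$ is a fresh trajectory of $\pi_k$. Hence Lemma~\ref{lem:plan}, Lemma~\ref{lem:est}(i) and Cauchy--Schwarz give
\[
\Ex[g_k]\le\frac HK+2R\sqrt H\;\Ex\sqrt{t_k},\qquad\text{where }\ t_k=\sum_{h=1}^H\|x_{k,h}\|_{(M_k^{\on})^{-1}}^2\le H .
\]
The matrix $(M_k^{\on})^{-1}(M_{k+1}^{\on}-M_k^{\on})$ has nonnegative eigenvalues with sum $t_k$, so $1+t_k\le\det M_{k+1}^{\on}/\det M_k^{\on}$. By \eqref{eq:crude}, the numbers $\ell_k=\log(1+t_k)$ therefore sum to at most $d\iota$. If $t_k\le1$ then $\sqrt{t_k}\le\sqrt{2\ell_k}$, and otherwise $\sqrt{t_k}\le\sqrt H\le2\sqrt H\,\ell_k$. Thus
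\[
\sum_{k=1}^K\sqrt{t_k}\le\sqrt{2Kd\iota}+2\sqrt H\,d\iota\le\tfrac72\sqrt{Kd\iota}.
\]
It follows that $\Regret(K)\le H+7R\sqrt{HKd\iota}$, which proves \eqref{eq:B}.

\medskip\noindent
\emph{Step 3: Bound \eqref{eq:main}.}
Let $T=BH^2d\sqrt K$, let $F\ge T$ be the square bracket in \eqref{eq:main}, and let $u=H^3K/(\tau N)$. Then
\[
F\sqrt u=\frac{BH^{7/2}dK}{\sqrt{\tau N}}+\frac{H^{11/2}d^{3/2}\Delta K}{\tau}.
\]
So \eqref{eq:A} is at most $8cF\sqrt u$, and \eqref{eq:B} is at most $8cT\le8cF$. The regret is therefore at most $8c\min\{F\sqrt{\min\{1,u\}},\,T\}$. Finally, $\min\{1,u\}\le2\log(1+u)$ and $8\sqrt2<12$.
\end{proof}

\section{Omitted Discussion from Section~\ref{sec:alg}}\label{app:trunc}

We justify the first point of Remark~\ref{rem:conv}. Without truncation the value estimates can be exponentially large in $H$, and one noisy observation can then outweigh all later ones.

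\begin{proposition}\label{prop:trunc}
Omit the truncation in \eqref{eq:plan}. For all large $H$, there is an instance with $d=B=2$, $N=1$, $\Delta=0$ and $K=H^4$ on which $\Regret(K)=\Omega(H^5)$, whereas $BH^2d\sqrt K=4H^4$.
\end{proposition}

\begin{proof}
Take $\theta^*=\theta^{\off,*}=(1,1)$ and $\widetilde V\equiv0$, so that $G=0$ and $\B_k=\C_k$. We drop the superscripts $\on$ and $\all$. There are two actions, an initial state $s_1$ with reward $0$, and absorbing states $z_\rho$ with reward $\rho\in\{0,\frac14,1\}$. The nonzero features are
\[
\phi(z_1\mid s_1,1)=(0,\tfrac12),\qquad\phi(z_0\mid s_1,1)=(\tfrac12,0),\qquad
\phi(z_{1/4}\mid s_1,2)=\phi(z_\rho\mid z_\rho,\cdot)=(1,0).
\]
Playing action $2$ at $s_1$ loses $(H-1)/4$ in expectation.

Since $\Vhat_{k,h}(z_0)=0$, every regressor lies on a coordinate axis and $M_k$ is diagonal. Put $p_{k,j}=\max_{\theta\in\C_k}\theta_j=\that_{k,j}+\beta_k/\sqrt{(M_k)_{jj}}$. Nonzero regressors on the first axis come from deterministic transitions, so $\that_{k,1}=1-\lambda/(M_k)_{11}$. As $\beta_k\ge2\sqrt\lambda$, we get $1\le p_{k,1}\le1+\beta_k$. With $W_k=\Vhat_{k,2}(z_1)$, the recursion gives
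\[
\Vhat_{k,h}(z_\rho)=\rho\sum_{i=0}^{H-h}p_{k,1}^{\,i},\qquad
\Qhat_{k,1}(s_1,1)=\tfrac12p_{k,2}W_k,\qquad
\Qhat_{k,1}(s_1,2)=\tfrac14p_{k,1}W_k .
\]

For large $H$ we have $\beta_k\le H^3$ for all $k\le K$, by induction. Indeed, if this holds before episode $k$, then all earlier regressors have norm at most $H(1+H^3)^H$. Hence $\log D_k=O(H\log H)$ and $\beta_k=O(H^{3/2}\sqrt{\log H})$, with absolute constants.

In episode $1$ we have $p_{1,1}=p_{1,2}\ge2$, so action $1$ is played and $W_1\ge2^{H-2}$. With probability $\frac12$ it leads to $z_0$ and produces the pair $x=(0,W_1/2)$, $y=0$. From then until action $1$ is next played at $s_1$, we have $\that_{k,2}=0$ and $p_{k,2}\le2H^3/W_1<\frac12$. Action $2$ is then strictly preferred, so action $1$ is never played at $s_1$ again. Therefore $\Regret(K)\ge(K-1)(H-1)/8$.
\end{proof}

\end{document}
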